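# Linear-Quadratic Self-Tuning of a Least-Squares Adaptive State Tracking Scheme in Noisy Regulation: Possible Limits, Convergence Conditions and a Counterexample

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what the least-squares adaptive state tracking scheme of Zhao and Tao learns when the plant is driven by bounded i.i.d. noise that excites the input channels and all modes, however weakly. The filtered estimation error makes least squares biased, and in regulation the bias has an exact form. For every stable reference model, if the estimates converge, their normal equations become a Riccati equation. The limiting controller then minimizes the mean-square state over all causal controllers, whatever reference poles were specified. For any bounded reference input, convergent estimates track strictly better than the true model-matching controller, unless the reference model is already optimal.

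For constant references, under a condition of positive-real type, almost every bounded trajectory self-tunes with $O(\log T)$ excess cost. For regulation with full-rank noise and a further small-gain condition, boundedness is also proved, so self-tuning is global. Some condition is necessary: for an explicit fourth-order single-input model, the estimates almost surely fail to converge. The results are illustrated on mobile-robot models.

## 1 Introduction

Adaptive state tracking control makes the state of an unknown plant follow that of a chosen reference model. For discrete-time plants, Tao [2] gave a solution based on gradient algorithms. Zhao and Tao [1] gave a least-squares solution and applied it to mobile robots. Their scheme filters the regressor through the entire reference model and adds the errors of all $n$ states in one cost. Its analysis assumes a noise-free plant.

With process noise, the filtered residual is correlated with the regressor, so the estimates should be expected to be biased. This paper asks which controller the biased estimates produce.

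The closest earlier result is the self-tuning property of Åström and Wittenmark [3]: if their regulator converges, it gives minimum-variance control despite its biased model. A pole-assignment version appears in [4]. Positive-real convergence conditions, and counterexamples in their absence, go back to [5], [6]. Stability of least-squares self-tuners is treated in [7] and, recently, [8]. In these works the design is aimed at the control law that is eventually obtained.

Adaptive linear-quadratic (LQ) designs also build in their objective, through a Riccati equation for an estimated model [9], [10] or through multistep cost minimization [11]. For retrospective cost adaptive control, which filters its regressor as well, a resemblance to LQG control was observed numerically in [12].

The scheme of [1] is designed for model matching and contains no optimal control step. This paper shows that it can nevertheless reach an exact Riccati solution, including when there are fewer inputs than states. The main contributions, under the noise assumption (A3) below, are:

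- Identification of the LQ-optimal closed loop as the only possible outcome of convergent estimates in regulation, and a strict improvement over model matching for general references when the reference model is not already optimal (Theorem 3.1).
- Proof of self-tuning on bounded trajectories under a frequency condition (Theorem 3.2), and from all initial conditions in regulation under additional noise-rank and small-gain conditions (Theorem 3.3).
- Derivation of a pole test that implies almost sure nonconvergence for single-input regulation with input noise (Theorem 4.1 and Proposition 4.1).

Section 2 states the problem. Section 3 studies limits and convergence, Section 4 studies nonconvergence, and Section 5 treats the robot models. Two longer proofs are in the appendices.

## 2 Problem Statement and Background

This section describes the noisy plant, recalls the scheme of [1], and lists the issues to be solved.

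We write $|a|_S^2=a^TSa$, $\langle a,b\rangle_T=\sum_{t<T}a^T(t)b(t)$ and $\|a\|_T^2=\langle a,a\rangle_T$. The output of a filter $G(z)$ with input $a$ and zero initial state is $G[a]$. A matrix is *stable* if its eigenvalues lie in the open unit disc. Constants in $O(\cdot)$ may depend on the sample path.

### 2.1 Adaptive State Tracking with Process Noise

**Plant and reference model.** For $x\in\mathbb R^n$ and $u\in\mathbb R^m$, let

$$x(t+1)=Ax(t)+Bu(t)+w(t+1),\qquad x_m(t+1)=A_mx_m(t)+B_mr(t),\tag{2.1}$$

with arbitrary deterministic initial states. The following assumptions hold throughout.

**Assumption (A1):** $A_m$ is stable, $B_m$ has full column rank, and $r$ is deterministic and bounded.

**Assumption (A2):** $A=A_m-B_m\Theta_1^{*T}$ and $B=B_m\Theta_2^*$. The matrix $\Theta_2^*$ belongs to a known set $\mathcal D$ of diagonal matrices. Each diagonal entry in $\mathcal D$ ranges over a closed interval not containing zero, possibly a point or a half-line.

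**Assumption (A3):** The $w(t)$ are i.i.d. and bounded, with mean zero and covariance $Q$. The pair $(A_m,Q)$ is controllable, and $Q\ge cB_mB_m^T$ for some $c>0$.

Assumption (A3) covers every $Q>0$. It also covers input noise $Q=\sigma^2B_mB_m^T$ when $(A_m,B_m)$ is controllable. By the eigenvector test, it makes $(A_m+B_mK,Q)$ controllable for every $K$. Let $\mathcal F_t$ be generated by $w(1),\dots,w(t)$.

**Tracking error.** With $e=x-x_m$ and $v=\Theta_2^*u-\Theta_1^{*T}x-r$,

$$e(t+1)=A_me(t)+B_mv(t)+w(t+1).\tag{2.2}$$

The model-matching controller, which knows the plant, sets $v=0$. Denote its error by $e_m$, the stationary covariance of $e_m$ by $\Sigma_m>0$, and its cost by $V_m=\operatorname{tr}\Sigma_m$.

### 2.2 The Least-Squares Scheme

**Control law.** Collect $\Theta_1$ and the diagonal of $\Theta_2$ in $\theta\in\mathbb R^N$, where $N=m(n+1)$. Define $\Phi(t)$ by $\Phi^T(t)\theta=\Theta_2u(t)-\Theta_1^Tx(t)$. The control law is

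$$u(t)=\Theta_2^{-1}(t)\big(\Theta_1^T(t)x(t)+r(t)\big),\quad\text{that is,}\quad \Phi^T(t)\theta(t)=r(t).\tag{2.3}$$

**Adaptive law.** Let $W_m(z)=(zI-A_m)^{-1}B_m$ and $Z^T=W_m[\Phi^T]$. At a constant parameter $\theta$, the estimation error of [1] is

$$\epsilon_\theta(t)=W_m[\Phi^T\theta-r](t)-e(t).\tag{2.4}$$

In particular, $\epsilon_{\theta^*}=-e_m$. For $\kappa>0$ and $P_0>0$, put

$$J_T(\theta)=\|\epsilon_\theta\|_T^2+\kappa|\theta-\theta_0|^2_{P_0^{-1}},\qquad R(T)=\kappa P_0^{-1}+\sum_{t<T}Z(t)Z^T(t).$$

The recursion in [1] minimizes $J_T$, and [1] calls for a projection to keep $\Theta_2$ invertible. We project the output of the recursion in the metric $R(T)$, which preserves the optimality:

$$\theta(T)=\arg\min\{J_T(\theta):\Theta_2\in\mathcal D\}.\tag{2.5}$$

No constraint is placed on $\Theta_1$. The estimate $\theta(T)$ is $\mathcal F_{T-1}$-measurable.

**Closed loop.** Set $\Lambda=\Theta_2\Theta_2^{*-1}$, $K=\Lambda^{-1}\Theta_1^T-\Theta_1^{*T}$ and $L=\Lambda^{-1}-I$. Then $v(t)=K(t)x(t)+L(t)r(t)$, and the closed-loop matrix is $A_c(t)=A_m+B_mK(t)$. Direct substitution gives, for all $t$ and $T$,

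$$\Phi^T(t)\theta(T)-r(t)=\Lambda(T)\big(v(t)-K(T)x(t)-L(T)r(t)\big).\tag{2.6}$$

A trajectory is called *bounded* if $x$, $u$ and $\theta$ are bounded on it.

### 2.3 Technical Issues

***Issue I: Possible limits.*** The design aims at $A_c=A_m$. We need to find the closed loops at which the noisy scheme can settle, and their tracking costs.

***Issue II: Convergence.*** The noise-free analysis relies on $\epsilon_{\theta^*}=0$, which now fails. We need new conditions for convergence, and need to know whether conditions are necessary at all.

## 3 Self-Tuning Properties of the Adaptive Law

This section introduces the optimal controller and two lemmas, and then addresses both issues.

### 3.1 The LQ-Optimal Controller

Minimizing $\sum|e|^2$ in (2.2) is a regular LQ problem, because $|e(t+1)|^2$ weights $v(t)$ by $B_m^TB_m>0$. Let $X\ge I$ be the stabilizing solution of

$$X=I+A_m^TXA_m-A_m^TXB_mH^{-1}B_m^TXA_m,\qquad H=B_m^TXB_m.$$

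Put $K_o=-H^{-1}B_m^TXA_m$ and $A_o=A_m+B_mK_o$. Then $A_o$ is stable and

$$B_m^TXA_o=0,\qquad X=I+A_o^TXA_o.\tag{3.1}$$

The matrix $A_o$ depends only on the plant, since all matching models differ by feedback transformations. Its rank is at most $n-m$, so $A_o\neq A_m$ whenever $A_m$ is nonsingular.

Let $e_o(t+1)=A_oe_o(t)+w(t+1)$ with $e_o(0)=e(0)$. Its cost is $V_o=\operatorname{tr}(XQ)$. Define

$$W_o(z)=(zI-A_o)^{-1}B_m,\qquad F(z)=I-K_oW_m(z).$$

Then $W_m=W_oF$, so the next lemma also applies to outputs of $W_m$.

**Lemma 3.1.** *Let $y=W_o[h]$. For any value of $e_o(0)$:*

*(i) $\|y\|_T^2+|y(T)|_X^2=\|H^{1/2}h\|_T^2$;*

*(ii) $\langle e_o,y\rangle_T=\sum_{t=1}^{T-1}w^T(t)Xy(t)-e_o^T(T-1)(X-I)y(T-1)$;*

*(iii) if $h$ is adapted, then almost surely $|\langle e_o,y\rangle_T|\le\varepsilon\|y\|_T^2+O(1)$ for each $\varepsilon>0$.*

**Proof:** By (3.1),

$$|y(t+1)|_X^2=|y(t)|_X^2-|y(t)|^2+|h(t)|_H^2,$$

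$$e_o^T(t+1)Xy(t+1)=e_o^T(t)(X-I)y(t)+w^T(t+1)Xy(t+1).$$

Summing gives (i) and (ii). In (iii), $y(t)$ is $\mathcal F_{t-1}$-measurable, so the sum $S_T$ in (ii) is a martingale. Since $w$ is bounded, there is a constant $C$ such that $\exp(\pm aS_T-Ca^2\|y\|_T^2)$ is a nonnegative supermartingale for every $a>0$. It is therefore almost surely bounded. Take $a$ small, and note that the last term of (ii) is $O(\|y\|_T)$. ∎

Every causal controller has $e=e_o+W_o[s]$, where $s=v-K_oe$. Lemma 3.1 thus gives $\liminf\|e\|_T^2/T\ge V_o$ almost surely. Taking $v=0$ gives

$$V_m-V_o=\lim\|e_m-e_o\|_T^2/T=\operatorname{tr}(HK_o\Sigma_mK_o^T),\tag{3.2}$$

which is positive unless $A_m=A_o$.

### 3.2 Adaptive Law Properties

The following lemma combines the swapping identity used in [1], [2] with the usual determinant estimate for least squares [16].

**Lemma 3.2.** *The adaptive law (2.5) has these properties:*

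*(i) $J_T(\theta)\ge J_T(\theta(T))+|\theta-\theta(T)|^2_{R(T)}$ whenever $\Theta_2\in\mathcal D$;*

*(ii) on every bounded trajectory, $J_T(\theta(T))\ge\|e\|_T^2-O(\log T)$.*

**Proof:** (i) Expand the quadratic $J_T$ about its constrained minimizer. The linear term is nonnegative.

(ii) Put $\epsilon=\epsilon_{\theta(t)}(t)$, $\delta=\theta(t+1)-\theta(t)$ and $\ell=\|Z^T(t)R^{-1}(t)Z(t)\|$. By minimality and (i),

$$|\epsilon|^2\ge J_{t+1}(\theta(t+1))-J_t(\theta(t))\ge|\epsilon+Z^T\delta|^2+|\delta|^2_{R(t)}\ge|\epsilon|^2-2\sqrt\ell\,|\epsilon|\,|\delta|_{R(t)}+|\delta|^2_{R(t)}.$$

Hence $|\delta|_{R(t)}\le2\sqrt\ell\,|\epsilon|$, and the minimum cost increases by at least $(1-\ell)|\epsilon|^2$.

On a bounded trajectory $Z$, $\epsilon$ and $\ell$ are bounded, and $R(t+1)\le CR(t)$. Since $\det R(t+1)\ge(1+\ell)\det R(t)$, we have $\sum_{t<T}\ell(t)=O(\log T)$.

By (2.3), the signal $\xi=\epsilon+e$ obeys $\xi(t+1)=A_m\xi(t)+Z^T(t+1)\delta(t)$. Its input is $O(\sqrt{\ell(t)\ell(t+1)})$, so $\sum_{t<T}|\xi(t)|=O(\log T)$. Finally use $|\epsilon|^2\ge|e|^2-2|e||\xi|$. ∎

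### 3.3 Possible Limits

**Theorem 3.1.** *Almost surely on the event that $\theta(t)$ converges, the trajectory is bounded, $A_\infty=\lim A_c(t)$ is stable, and the following hold.*

*(i) If $r=0$, then $A_\infty=A_o$ and $\|e\|_T^2/T\to V_o$. The same holds if $r$ is constant with no zero component and each diagonal entry of $\lim\Theta_2(t)$ is interior to its interval.*

*(ii) For any bounded $r$, if $A_m\ne A_o$, then $\limsup\|e\|_T^2/T<V_m$. In particular, $\theta(t)\to\theta^*$ has probability zero.*

**Proof:** By the strong law for martingales, the following hold outside a null set:

- The empirical covariances of $w$ converge at every lag.
- The empirical correlations of $r$ with $w$ vanish at every lag.
- If $\|x\|_T^2=O(T)$, those of $x(t)$ with $w(t+j)$ vanish for $j\ge1$.

Fix such a path on which $\theta(t)$ converges.

*Step 1: Stability.* By (2.3) and (2.4), $\epsilon_{\theta(T)}+e=W_m[\Phi^T(\theta(T)-\theta(\cdot))]$. The $\|\cdot\|_T$ norm of this signal is $o(\|e\|_T+\sqrt T)$. Also $\|\epsilon_{\theta(T)}\|_T^2\le J_T(\theta^*)=O(T)$. Therefore

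$$\|e\|_T^2=O(T),\qquad\|\epsilon_{\theta(T)}+e\|_T^2=o(T).\tag{3.3}$$

For fixed $l$, the state $x(t+l)$ equals $\sum_{j<l}A_\infty^jw(t+l-j)$ plus $A_\infty^lx(t)$, terms linear in $r$, and $o(1+|x(t)|)$. The noise sum is empirically orthogonal to the rest. Hence

$$\sum_{j<l}\operatorname{tr}\big(A_\infty^jQ(A_\infty^T)^j\big)\le\liminf\|x\|_T^2/T<\infty\quad\text{for all }l.$$

Controllability of $(A_\infty,Q)$ implies that $A_\infty$ is stable and that $\Sigma=\sum_jA_\infty^jQ(A_\infty^T)^j>0$. Thus the trajectory is bounded.

We can now write $e=e_w+e_r+o(1)$, where

$$e_w(t+1)=A_\infty e_w(t)+w(t+1),\qquad e_r(t+1)=A_\infty e_r(t)+B_m\big(K_\infty x_m(t)+L_\infty r(t)\big).$$

Stable filterings of $r$ and of $w$ are empirically uncorrelated.

*Step 2: Normal equations.* Since $\Theta_1$ is unconstrained, $\langle\epsilon_{\theta(T)},W_m[\Delta x]\rangle_T=O(1)$ for every $\Delta\in\mathbb R^{m\times n}$. By (3.3),

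$$\langle e,W_m[\Delta x]\rangle_T=o(T).\tag{3.4}$$

The empirical covariance of $e_w$ at lag $j\ge0$ is $A_\infty^j\Sigma$. With $S=\sum_{j\ge0}(A_m^T)^jA_\infty^j$, equation (3.4) becomes

$$\operatorname{tr}(\Delta^TB_m^TSA_\infty\Sigma)+T^{-1}\langle e_r,W_m[\Delta(x_m+e_r)]\rangle_T\to0.\tag{3.5}$$

*Step 3: The Riccati equation.* We claim that

$$\liminf\|e_r\|_T^2/T=0\quad\Longrightarrow\quad A_\infty=A_o.\tag{3.6}$$

Under this hypothesis, (3.5) and $\Sigma>0$ give $B_m^TSA_\infty=0$. By definition, $S=I+A_m^TSA_\infty$. The columns of $A_o-A_m$ lie in the range of $B_m$, so

$$S=I+A_o^TSA_\infty.$$

Likewise, (3.1) gives $A_o^TXB_m=0$ and hence $X=I+A_o^TXA_\infty$. Both $A_o$ and $A_\infty$ are stable, so this linear equation has only one solution, and $S=X$. Then $H(K_\infty-K_o)=B_m^TX(A_\infty-A_o)=0$, which proves (3.6).

*Step 4: Proof of (i).* If $r=0$, then $e_r\to0$ and (3.6) applies.

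For constant $r$, we have $e_r\to\bar e=W_m(1)\bar v$ for some $\bar v$. At an interior limit, the normal equations for $\Theta_2$ give $\langle e,W_m[\Delta u]\rangle_T=o(T)$ for every diagonal $\Delta$. Substituting (2.3) and using (3.4) gives the same relation with $r$ in place of $u$. No component of $r$ vanishes, so $\bar e^TW_m(1)=0$. Hence $\bar e=0$, and (3.6) applies again.

In both cases $e-e_o\to0$, which gives the cost $V_o$.

*Step 5: Proof of (ii).* We have $Z^T(\theta(T)-\theta^*)=\epsilon_{\theta(T)}+e_m$. Lemma 3.2(i) at $\theta^*$, with (3.3), gives

$$\|e\|_T^2+\|e-e_m\|_T^2\le V_mT+o(T).$$

Moreover, $\|e-e_m\|_T^2=\|e_w-e_m\|_T^2+\|e_r\|_T^2+o(T)$. Suppose this were $o(T)$ along a subsequence. Then (3.6) would show that $e_w$ has cost $V_o$, while $\|e_w-e_m\|_T^2=o(T)$ would show that it has cost $V_m$. This contradicts (3.2), so the inequality in (ii) is strict. The limit $\theta^*$ is excluded because it would give cost $V_m$. ∎

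The true gradient of the tracking cost filters the regressor through the current closed loop, whereas the scheme uses $W_m$. Step 3 shows that this substitution leaves the zero of the gradient unchanged.

### 3.4 Convergence Conditions

**Frequency condition.** For constant $r$, consider the following.

**Condition (F):** There is a diagonal matrix $M$ such that $M\Theta_2^*\in\mathcal D$, $MF(1)r=r$, and

$$\gamma:=\max_{|z|=1}\big\|H^{1/2}(I-F(z)M)H^{-1/2}\big\|<1.$$

For $r=0$, the choice $M=I$ works if $\|H^{1/2}K_oW_mH^{-1/2}\|_\infty<1$. More generally, if $HF$ is strictly positive real, the inequality holds with $M=\mu I$ for all small $\mu>0$. For $r=0$, (F) then holds whenever $\mathcal D$ reaches close enough to zero.

**Theorem 3.2.** *Let $r$ be constant and let (F) hold. Almost surely on the event that the trajectory is bounded,*

$$\|A_c(T)-A_o\|^2=O\Big(\frac{\log T}{T}\Big),\qquad\|e-e_o\|_T^2=O(\log T),\qquad\|e\|_T^2-\|e_o\|_T^2=O(\log T).$$

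**Proof:** Define $\theta_o$ by $\Theta_2=M\Theta_2^*$ and $\Theta_1^T=M(\Theta_1^{*T}+K_o)$. With $s=v-K_oe$,

$$\Phi^T\theta_o-r=Ms+\big(M(r-K_ox_m)-r\big).\tag{3.7}$$

The bracket decays exponentially, because $MF(1)r=r$.

Put $y=e-e_o=W_o[s]$. By (2.4), (3.7) and $W_m=W_oF$, we have $-\epsilon_{\theta_o}=e_o+y'$ with $y'=W_o[h]$. Here $h$ is adapted and differs from $(I-FM)[s]$ by an exponentially decaying signal. Since $y$ is bounded, Lemma 3.1(i) gives

$$\|y'\|_T\le\gamma\|H^{1/2}s\|_T+O(1)\le\gamma\|y\|_T+O(1).$$

The two parts of Lemma 3.2 give

$$\|e_o+y\|_T^2+|\theta_o-\theta(T)|^2_{R(T)}\le\|e_o+y'\|_T^2+O(\log T).$$

Expand both squares and apply Lemma 3.1(iii) with small $\varepsilon$. Since $\gamma<1$,

$$\|y\|_T^2+\|s\|_T^2+|\theta_o-\theta(T)|^2_{R(T)}=O(\log T).\tag{3.8}$$

With Lemma 3.1(iii), this proves the last two assertions.

Next, $B_m\Phi^T(t)=Z^T(t+1)-A_mZ^T(t)$. Hence (3.7) and (3.8) imply $\|\Phi^T\theta(T)-r\|_{T-1}^2=O(\log T)$. Insert $v=K_oe+s$ and $e=e_o+y$ in (2.6) to obtain

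$$\sum_{t<T-1}\big|(K(T)-K_o)e_o(t)+c_T\big|^2=O(\log T),$$

where $c_T$ does not depend on $t$. The centered empirical covariance of $e_o$ has a positive definite limit. The first assertion follows. ∎

**Global convergence.** Boundedness remains to be established. For $Q>0$, define

$$|K|_*=\|H^{1/2}KQ^{1/2}\|_F,\qquad q=\sup_{\Theta_2\in\mathcal D}\big\|H^{1/2}(I-\Theta_2^*\Theta_2^{-1})H^{-1/2}\big\|.$$

The number $q$ measures the relative uncertainty of the input gain.

**Theorem 3.3.** *Let $r=0$, $Q>0$ and $q<1$. For every $\Theta_1^*$, $\theta_0$, $P_0$, $\kappa$ and initial state, almost surely*

$$\limsup_{t\to\infty}\big|K(t)-\tfrac12K_o\big|_*\le\rho:=\frac{1+q}{2(1-q)}\sqrt{V_m-V_o}.\tag{3.9}$$

*Suppose also that $\bar A=(A_m+A_o)/2$ is stable and*

$$\rho\,\big\|Q^{-1/2}(zI-\bar A)^{-1}B_mH^{-1/2}\big\|_\infty<1.\tag{3.10}$$

*Then the trajectory is almost surely bounded. If (F) holds as well, the conclusions of Theorem 3.2 hold with probability one.*

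The proof is in Appendix A. All hypotheses are unchanged when the noise is scaled, so arbitrarily weak noise produces the same limit.

**Remark 3.1.** The matrix $A_o$ can be computed offline from $(A_m,B_m)$, so these theorems describe the behavior of the scheme rather than offering a new way to solve Riccati equations. Their design consequence is that slow reference poles, chosen for example to limit control effort, need not survive long periods of regulation. □

## 4 Reference Models That Prevent Convergence

This section shows that the only possible limit can be repelling. Let $m=1$ and $r=0$. Let $x_o(t+1)=A_ox_o(t)+w(t+1)$ with $x_o(0)=x(0)$, and define the $n\times n$ matrices

$$Y_m=W_m[x_o^T],\qquad Y_o=W_o[x_o^T],\qquad\bar R=\lim E\,Y_m^TY_m>0,\qquad D=\lim E\,Y_m^TY_o.$$

**Theorem 4.1.** *Let $m=1$ and $r=0$. If every eigenvalue of $\bar R^{-1}D$ has negative real part, then $\theta(t)$ almost surely does not converge, for any initial data.*

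The proof is in Appendix B. For input noise the eigenvalues are explicit; formulas of this kind for pseudo-linear regression appear in [13].

**Proposition 4.1.** *If $m=1$ and $Q=\sigma^2B_mB_m^T$, the eigenvalues of $\bar R^{-1}D$ are*

$$f(p)=\frac{\det(I-pA_m)}{\det(I-pA_o)},$$

*where $p$ runs over the eigenvalues of $A_m$.*

**Proof:** Work with stationary signals. The noise enters through $B_m$ and $F$ is scalar, so $e_m=F[x_o]$ and $Y_m=W_o[e_m^T]$. Polarizing Lemma 3.1(i) gives $\bar R=H\Sigma_m$ and $D=H\,E[e_mx_o^T]$.

Now $F(z)=\det(zI-A_o)/\det(zI-A_m)$, so $F^{-1}(z)=f(1/z)$. Writing $f(p)=\sum_jf_jp^j$, we have $x_o(t)=\sum_jf_je_m(t-j)$. Since $E[e_m(t)e_m^T(t-j)]=A_m^j\Sigma_m$, it follows that $\bar R^{-1}D=\Sigma_m^{-1}f(A_m)\Sigma_m$. ∎

**Example 4.1.** Let $B_m=(1,0,0,0)^T$. Let $A_m$ be the companion matrix, with coefficients in its first row, of $(z^2-1.6z+0.8)^2$. Then (3.1) holds with $X=\operatorname{diag}(4,3,2,1)$ and $A_o$ the nilpotent shift. For $p=0.8\pm0.4i$,

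$$f(p)=(1-|p|^2)^2(1-p^2)^2=0.04\,(-0.1392\mp0.6656i).$$

Thus, in regulation with this stable reference model, the estimates almost surely fail to converge under input noise of any positive intensity. By continuity, the same holds for $Q=\sigma^2(B_mB_m^T+\varepsilon I)$ with small $\varepsilon>0$. □

## 5 Mobile-Robot System Study

This section evaluates the results on two planar robot models. The numbers come from the formulas above, not from simulation.

### 5.1 A Globally Self-Tuning Robot

Measure velocity in distance per sample and use an Euler model with unknown mass and friction. On each axis, a matching reference model with poles $0$ and $p$ is

$$A_m=\begin{bmatrix}1&1\\p-1&p-1\end{bmatrix},\qquad B_m=\begin{bmatrix}0\\1\end{bmatrix}.$$

Solving (3.1) shows that $A_o$ has the same form, with pole $p_o=(3-\sqrt5)/2\approx0.382$, and that $H=1/p_o$. Take $r=0$, $Q=\sigma^2I_4$, $0\le p\le2/3$ and $q\le0.1$. Then:

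- Condition (F) holds with $M=I$, since $\gamma=|p-p_o|/(1-p)<0.86$.
- For the two axes together, $V_m-V_o=4\sigma^2(p-p_o)^2/(p_o(1-p^2))<1.53\,\sigma^2$, so $\rho<0.76\,\sigma$.
- With $\bar p=(p+p_o)/2$, the norm in (3.10) is $\sigma^{-1}\|(z-p_o)/(z-\bar p)\|_\infty<1.3/\sigma$.

Theorem 3.3 therefore applies. Whichever $p\in[0,2/3]$ is specified, and for any friction coefficient, the closed-loop poles converge almost surely to $0$ and $p_o$.

### 5.2 The Robot Model of Zhao and Tao

The reference model in [1] has poles $0.9868$ and $0.7881$ on each axis, and one of the three robots has zero reference input. Give that robot input noise $Q=\sigma^2B_mB_m^T$.

On each axis, the numerator of $W_m$ is approximately proportional to $(0.0252z+0.9802,\ z-1)^T$. Spectral factorization gives the poles of $A_o$ as $0$ and approximately $0.376$. The ratio $V_m/V_o$ is the squared $H_2$ norm of the scalar $F$, which is about $310$.

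By Theorem 3.1, if this robot's estimates converge, its poles are those of $A_o$ and its mean-square error is about $1/310$ of the model-matching value. Whether they converge is not decided here. The function $F$ is not positive real, and $f$ is positive at both reference poles, so neither Theorem 3.2 nor Theorem 4.1 applies.

## 6 Conclusions

Under the noise assumption (A3), convergent estimates in the scheme of [1] yield the LQ-optimal controller in regulation, for every stable reference model. Self-tuning was proved on bounded trajectories under Condition (F), and globally under the additional hypotheses of Theorem 3.3. An explicit example shows that convergence can fail almost surely. It remains open whether (F) alone implies boundedness, and what happens for models covered by neither (F) nor Theorem 4.1.

## Appendix A: Proof of Theorem 3.3

We use [15, Theorem 1] in the following form. Let $g(t)$ be $\mathcal F_{t-1}$-measurable vectors, let $\eta(t)$ be scalar martingale differences with $|\eta|\le b$, and put $G_T=I+\sum_{t<T}gg^T$. With probability at least $1-\delta$, for all $T$,

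$$\Big|\sum_{t<T}g\eta\Big|^2_{G_T^{-1}}\le2b^2\log\big(\sqrt{\det G_T}/\delta\big).$$

If $g$ grows at most polynomially, it follows that almost surely, simultaneously for all vectors $c$,

$$\Big|\sum_{t<T}c^Tg(t)\eta(t)\Big|\le O(\sqrt{\log T})\,\big(|c|+\|c^Tg\|_T\big).\tag{A.1}$$

**Polynomial growth.** Put $\tilde\theta(t)=\theta(t)-\theta^*$, so that $v(t)=-\Phi^T(t)\tilde\theta(t)$. Lemma 3.2(i) gives $|\tilde\theta(t)|^2_{R(t)}\le J_t(\theta^*)\le CT$ for $t\le T$. Since $B_m\Phi^T(j)=Z^T(j+1)-A_mZ^T(j)$,

$$|\tilde\theta(t)|\le C\sqrt T,\qquad|\Phi^T(j)\tilde\theta(t)|\le C\sqrt T\quad(j\le t-2).$$

Call $t$ a *record* if $|v(t)|$ exceeds $1$ and all earlier values of $|v|$. We have $x=x_m+e_m+W_m[v]$ and $\Theta_2^*u=v+\Theta_1^{*T}x$, so $\|\Phi(t)\|\le C|v(t)|$ at a record. Since $v=Kx$, each record up to time $T$ raises $\max(1,\max|v|)$ by a factor of at most $C\sqrt T$.

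Suppose $t_0<\dots<t_N\le T$ are records, spaced at least two apart, with $|v(t_0)|\ge U$. Consider

$$a_{ij}=-\tilde\theta^T(t_i)\Phi(t_j)v(t_j)/|v(t_j)|^2,\qquad0\le i,j\le N.$$

This matrix has rank at most $N$, so its determinant is zero. Its diagonal entries are $1$, all entries are $O(\sqrt T)$, and those below the diagonal are $O(\sqrt T/U)$. Expanding the determinant gives $U\le CT^{(N+1)/2}$.

At most $2N$ records therefore exceed that level. Hence $v$, and with it every signal, grows at most polynomially.

**A bound on the fitted correction.** Fix $T$ and put $y(t)=Z^T(t)\tilde\theta(T)$, so $\|y\|_T^2=O(T)$. Lemma 3.2(i) gives

$$\|y-e_m\|_T^2+\|y\|_T^2\le\|e_m\|_T^2+O(1),$$

that is, $\|y\|_T^2\le\langle e_m,y\rangle_T+O(1)$. Lemma 3.1(ii) and (A.1) give $\langle e_o,y\rangle_T=o(T)$. For $\hat y=y-\frac12(e_m-e_o)$, equation (3.2) then yields

$$\|\hat y\|_T^2\le\rho_0^2T+o(T),\qquad\rho_0=\tfrac12\sqrt{V_m-V_o}.$$

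We have $\hat y=W_o[h]$ with $h=\Phi^T\tilde\theta(T)-K_oy+\frac12K_oe_m$. Choose $T'\in[T-\sqrt T,T-1]$ with $|\hat y(T')|^2=O(\sqrt T)$. By Lemma 3.1(i),

$$\|H^{1/2}h\|_{T'}^2\le(\rho_0^2+o(1))T'.\tag{A.2}$$

**Extraction of the gain.** Put $a_t=|K(t)-\frac12K_o|_*$ and $b_T=1+\max_{t\le T}a_t$. Since $q<1$, both $\Lambda$ and $\Lambda^{-1}$ are bounded. By (2.6),

$$\Phi^T(t)\tilde\theta(T)=G(t)x(t),\qquad G(t)=\Lambda(T)\big(K(t)-K(T)\big)-K(t).$$

Thus, with the convention $w(0)=0$,

$$h(t)=\big(G(t)+\tfrac12K_o\big)w(t)+h_0(t).$$

Here $h_0(t)$ is affine in $\tilde\theta(T)$, with $\mathcal F_{t-1}$-measurable coefficients of polynomial growth. By (A.2), $\|h_0\|_{T'}=O(b_T\sqrt T)$.

Apply (A.1) to $\sum h_0w^T$ and to $\sum K(t)(ww^T-Q)$. With bars denoting averages over $t<T'$, we obtain

$$\overline{hw^T}=\big(\bar G+\tfrac12K_o\big)Q+o(b_T).$$

Bessel's inequality, (A.2) and $\overline{ww^T}\to Q$ give $|\bar G+\frac12K_o|_*\le\rho_0+o(b_T)$. By the definition of $G$,

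$$K(T)-\tfrac12K_o=\big(I-\Lambda^{-1}(T)\big)\big(\bar K-\tfrac12K_o\big)-\Lambda^{-1}(T)\big(\bar G+\tfrac12K_o\big).$$

Consequently,

$$a_T\le q\,\bar a+(1+q)\rho_0+o(b_T).$$

Since $q<1$, this first shows that $b_T$ is bounded. Taking upper limits then gives (3.9).

**Boundedness.** Write the closed loop as

$$x(t+1)=\bar Ax(t)+B_mH^{-1/2}\Delta(t)Q^{-1/2}x(t)+w(t+1),$$

where $\limsup\|\Delta(t)\|\le\rho$. By (3.10) and the bounded real lemma, the homogeneous system has a common strict quadratic Lyapunov function for all large $t$. Hence $x$ is bounded. Since $K$ and $\Lambda$ are bounded, so are $\theta$ and $u$. ∎

## Appendix B: Proof of Theorem 4.1

The last step follows the idea of [14]: convergence to a repelling point would require the present estimate to predict future noise.

Put $k=(K-K_o)^T$ and $Y=W_m[x^T]$. Fix a compact interval $\mathcal I\subset(0,\infty)$. Let $\mathcal C$ be the event that $\theta(t)$ converges and $\Lambda(t)\in\mathcal I$ for all $t$. It suffices to prove $P(\mathcal C)=0$.

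By Theorem 3.1, almost surely on $\mathcal C$ all signals are bounded, $k\to0$, and $\Lambda\to\lambda\in\mathcal I$. Also $x-x_o=W_o[x^Tk]\to0$.

**Negligible sequences.** Define

$$[a]_T=\sup_{t\ge1}\min\{1,(t/T)^{3/4}\}\,|a(t)|,\qquad\beta_T=[k]_T+T^{-1/2}.$$

Call a bounded sequence $a$ *negligible* if $[a]_T=o(\beta_T)$. The following facts come directly from the form of the weight:

- Every $O(1/t)$ sequence is negligible.
- Stable filtering, the running average $\bar a(t)=t^{-1}\sum_{j<t}a(j)$, and the tail supremum $\sup_{j\ge t}|a(j)|$ increase $[\cdot]_T$ by at most a constant factor, apart from an $O(1/t)$ contribution of $a(0)$.
- If $a$ is bounded, $[a]_T=O(\beta_T)$ and $c(t)\to0$, then $ca$ is negligible.

**Linearization.** By (2.4) and (2.6), the normal equation for $\Theta_1$ is

$$\Big(\sum_{t<T}Y^TY\Big)k(T)=\sum_{t<T}Y^TW_m[x^Tk]-\frac{b(T)}{\Lambda(T)},\qquad b(T)=\sum_{t<T}Y^Tx+O(1).\tag{B.1}$$

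The sums have bounded increments, and $T^{-1}\sum Y^TY\to\bar R$. Equation (B.1) itself gives $b(T)/T=O\big(|k(T)|+\overline{|k|}(T)\big)$. Differencing (B.1) and using the convergence of $\Lambda$ shows that $k(t+1)-k(t)$ is negligible. It follows that $W_m[x^Tk]-Y_mk$ and $W_o[x^Tk]-Y_ok$ are negligible.

Let $G$ be either $Y_m^TY_m-\bar R$ or $Y_m^TY_o-D$. Its entries are centered quadratic forms in the state of a stable linear system driven by $w$. Solving a Lyapunov equation writes $G(t)$ as $U(t)-U(t+1)$ plus a martingale difference, with all terms bounded. Summation by parts and the supermartingale bound of Lemma 3.1 give

$$\sum_{t<T}G(t)k(t)=O\Big(1+\sum_{t<T}|k(t+1)-k(t)|+\sum_{t<T}|k(t)|^2\Big).$$

So the running average of $Gk$ is negligible.

Lemma 3.1 holds with $x_o$ in place of $e_o$. Part (iii) shows that the running average of $(Y-Y_m)^Tx_o$ is negligible. Part (ii) gives $\sum_{t<T}Y_m^Tx_o=\sum_{t<T}\eta(t)+O(1)$, where $\eta(t)=Y_m^T(t)Xw(t)$ is a bounded martingale difference.

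Divide (B.1) by $T$ and put $\Gamma=-\bar R^{-1}D$. We find that $k$ differs by a negligible sequence from

$$\hat k=(I+\Gamma/\lambda)\bar k-\lambda^{-1}\bar R^{-1}\bar\eta.$$

Differencing $t\hat k(t)$ gives, with $\nu$ negligible,

$$\hat k(t+1)=\Big(I+\frac{\Gamma}{\lambda(t+1)}\Big)\hat k(t)+\frac{\nu(t)-\lambda^{-1}\bar R^{-1}\eta(t)}{t+1}.\tag{B.2}$$

**Backward solution.** All eigenvalues of $\Gamma$ have positive real part. Hence, for some $c>0$ and uniformly in $\lambda\in\mathcal I$,

$$\Psi_\lambda(T,t)=\prod_{j=T}^t\Big(I+\frac{\Gamma}{\lambda(j+1)}\Big)^{-1}\quad\text{satisfies}\quad\|\Psi_\lambda(T,t)\|\le C(T/t)^c.$$

Since $\hat k$ is bounded, we can solve (B.2) backward from infinity. The contribution of $\nu$ is at most $C\sup_{t\ge T}|\nu(t)|$. Thus $k-\Xi_\lambda$ is negligible, where

$$\Xi_\lambda(T)=\lambda^{-1}\sum_{t\ge T}\Psi_\lambda(T,t)\bar R^{-1}\frac{\eta(t)}{t+1}.$$

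Put $\tau(T)=\sup_{t\ge T}|\sum_{j\ge t}\eta(j)/(j+1)|$. Summation by parts gives

$$|\Xi_\lambda(T)|+|\partial_\lambda\Xi_\lambda(T)|\le C\tau(T),\qquad\lambda\in\mathcal I.$$

Doob's inequality gives $E\tau(t)\le Ct^{-1/2}$. Summing over dyadic $t$ gives $E[\tau]_T\le CT^{-1/2}$.

On $\mathcal C$ we have $[k]_T\le C[\tau]_T+o(\beta_T)$, so $\sqrt T\beta_T$ is bounded in probability there. Let $\lambda_T$ be the point of $\mathcal I$ nearest to $\Lambda(T)$. Since $\lambda_T\to\lambda$ on $\mathcal C$,

$$\mathbf 1_{\mathcal C}\,\sqrt T\,\big|k(T)-\Xi_{\lambda_T}(T)\big|\to0\quad\text{in probability}.\tag{B.3}$$

**Contradiction with causality.** Both $k(T)$ and $\lambda_T$ are $\mathcal F_{T-1}$-measurable. Conditionally on $\mathcal F_{T-1}$, the vector $\sqrt T\,\Xi_{\lambda_T}(T)$ has mean zero and, by Burkholder's inequality, a bounded fourth moment.

Its conditional second moment is also bounded away from zero. Indeed, $\Psi_\lambda^{-1}(T,t)$ is bounded for $T<t\le2T$. Moreover, $B_m^TXY_m(t)$ equals $Hw^T(t-1)$ plus an $\mathcal F_{t-2}$-measurable term. With (A3), this gives $E(|\eta(t)|^2\mid\mathcal F_{T-1})\ge c>0$ for $t>T$.

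The Paley–Zygmund inequality now gives constants $c_1,c_2>0$ such that

$$P(B_T\mid\mathcal F_{T-1})\ge c_2,\qquad B_T=\big\{\sqrt T\,|k(T)-\Xi_{\lambda_T}(T)|\ge c_1\big\}.$$

Since $P(\mathcal C\mid\mathcal F_{T-1})\to\mathbf 1_{\mathcal C}$ in $L^1$, we have $\liminf P(\mathcal C\cap B_T)\ge c_2P(\mathcal C)$. By (B.3), the left side is zero. Therefore $P(\mathcal C)=0$. ∎
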